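# Optimal particle and gradient complexity of Lipschitz displacement convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods minimize a function of probability measures by moving the atoms of an empirical measure. For Lipschitz displacement convex functions over $\mathbb R^d$, Daneshmand, Lee and Jin reach accuracy $\epsilon$ with $O(1/\epsilon^2)$ particles and $O(1/\epsilon^2)$ gradients, that is, with $O(d/\epsilon^4)$ partial derivatives. We lower this count to $O(d/\epsilon^2)$ on bounded domains. For $d\ge2$, the improvement follows from a known structure theorem, so the difficulty lies on the line. There we prove that $\Theta(\epsilon^{-4/3})$ particles and $\Theta(\epsilon^{-2/3})$ gradients are necessary and sufficient. In particular, the optimal error after $T$ gradients is of order $T^{-3/2}$ rather than $T^{-1/2}$. A variant of the method uses $O(\epsilon^{-7/3})$ arithmetic operations in total. We also find the optimal exponents when only a second moment is bounded.

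## 1 Introduction

Training wide neural networks and computing equilibria of interacting particles both lead to minimizing a function $F$ of a probability measure [2, 3]. A particle method restricts the search to empirical measures and minimizes

$$f(w)=F(\mu_w),\qquad \mu_w=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad w_i\in\Omega\subseteq\mathbb R^d .$$

One gradient of $f$ consists of $nd$ partial derivatives. The cost therefore depends on both the number of particles and the number of gradients.

Daneshmand, Lee and Jin [1] bound both numbers for displacement convex $F$. If the gradients are bounded, perturbed particle gradient descent has optimization error $O(T^{-1/2})$ after $T$ steps. If $F$ is Lipschitz in a maximum mean discrepancy (MMD), the restriction to $n$ particles costs $O(n^{-1/2})$. Together these give their main bound of $O(d/\epsilon^4)$ computations. We show that both exponents can be improved, and we determine their optimal values on the line.

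### 1.1 Main contributions

Let $\Omega$ be closed and convex, with nonempty interior and $0\in\Omega$. Let $\mu^*$ minimize $F$, and write $F^*=F(\mu^*)$. We consider two settings:

- **(I)** $\Omega$ has diameter at most $D$.
- **(II)** $\int|x|^2d\mu^*\le R^2$.

Section 3 defines the remaining terms.

**Theorem 1.** *Let $F$ be displacement convex, $L$-Lipschitz and $M$-MMD Lipschitz, and treat $L,M,D,R$ as known constants. A configuration with $F(\mu_w)-F^*\le\epsilon$ can be found with the resources in the last three rows of Table 1. For $d=1$, the exponents for particles and gradient calls are optimal in both settings. In setting (I), these two bounds are optimal up to constant factors.*

| | Particles | Gradient calls | Partial derivatives | Total arithmetic |
|---|---|---|---|---|
| Bound of [1] | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $d\epsilon^{-4}$ | $d\epsilon^{-4}$ |
| $d\ge2$, (I) or (II) | $1$ | $\epsilon^{-2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ |
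| $d=1$, (I) | $\epsilon^{-4/3}$ | $\epsilon^{-2/3}$ | $\epsilon^{-2}$ | $\epsilon^{-7/3}$ |
| $d=1$, (II) | $\epsilon^{-3/2}$ | $\tilde O(\epsilon^{-2/3})$ | $\tilde O(\epsilon^{-13/6})$ | $\tilde O(\epsilon^{-5/2})$ |

*Table 1: Orders of complexity for an $\epsilon$-optimal solution. $\tilde O$ hides powers of $\log(1/\epsilon)$. As in [1], a gradient is charged $nd$ operations. For $d=1$, the last column refers to a variant that makes more gradient calls. For $d\ge2$, projections onto $\Omega$ are not counted.*

**Optimization error.** Ordered particles on the line form a monotone vector, and the Haar coefficients of such a vector decay quickly in $\ell_1$. We use this to obtain error $O(LD\,T^{-3/2})$ for every $n$, even for star displacement convex functions (Theorem 3). Randomized algorithms cannot do better (Theorem 5).

**Approximation error.** In [1], each Lipschitz assumption controls one of the two errors. Using both assumptions for the approximation error lowers it to $O(n^{-3/4})$ (Theorem 6). A displacement convex example attains this order (Theorem 7).

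## 2 Related works

Displacement convexity was introduced by McCann [2]. Chizat and Bach [3] connect particle gradient descent to Wasserstein gradient flows, and [1] gives the finite-particle guarantees that we improve. Recent work on acceleration over measures [4, 5] concerns momentum dynamics or composite objectives with proximal steps. We assume only first-order access to a nonsmooth function.

Cavagnari, Savaré and Sodini [6] prove that, for $d\ge2$, a continuous displacement convex function is convex along every coupling. Parker [7] has a related result for differentiable functions. The row $d\ge2$ of Table 1 is a consequence of [6], and we claim no novelty for it.

Bullins, Guzmán, Martínez-Rubio and Molina [8] show that small feasible sets allow nonsmooth rates faster than $T^{-1/2}$. They obtain $\tilde O(1/T)$ on the $\ell_1$ ball, which [9] achieves in polynomial time. They also obtain $\tilde O(T^{-1/2-s})$ on balls of the Sobolev space $H^s[0,1]$ for $s\le1/2$. Bounded monotone functions form a bounded subset of $H^s$ only for $s<1/2$, so that result gives rates approaching $T^{-1}$ for our problem. This is the best earlier rate that we know of.

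Our search procedure is a cutting-plane method. Discarding old cuts and counting the remaining ones by a determinant are ideas of Vaidya [10] and of Atkinson and Vaidya [11]. Obozov and Gasnikov [12] combine a regularized determinant with a margin to obtain optimal bounds on Euclidean balls in every dimension, and we use this combination too. Our application needs a guarantee in a weighted $\ell_1$ norm, which we prove in full. The disclosure argument in our query lower bound follows [13, 14].

Approximation by equally weighted atoms on the line is studied in [15, 16]. For compactly supported measures, the worst-case Wasserstein-2 error has order $n^{-1/2}$, as does the MMD bound of [1]. Our faster rate comes from splitting the error between the two distances.

## 3 Displacement convex functions

### 3.1 Optimal transport

Let $W_2$ be the Wasserstein-2 distance between probability measures on $\Omega$ with finite second moment. A function $F$ is *displacement convex* if it is convex along $W_2$ geodesics.

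On the line, let $q_\mu$ denote the quantile function of $\mu$. Then $W_2(\mu,\nu)=\|q_\mu-q_\nu\|_{L^2(0,1)}$, and geodesics interpolate quantile functions linearly [17]. Displacement convexity is thus convexity in $q_\mu$. We identify $w\in\mathbb R^n$ with a step function on $n$ equal subintervals of $(0,1)$, and set

$$\langle w,w'\rangle=\frac1n\sum_iw_iw_i',\qquad \mathcal C=\{w\in\Omega^n:w_1\le\dots\le w_n\}.$$

For $w\in\mathcal C$, we have $q_{\mu_w}=w$.

### 3.2 Lipschitz functions and gradient calls

We call $F$ *$L$-Lipschitz* if $|F(\mu)-F(\nu)|\le LW_2(\mu,\nu)$. The factor $1/n$ is omitted from $W_2^2$ in [1]. This does not change the product of Lipschitz constant and distance, which is what governs the complexity.

We call $F$ *$M$-MMD Lipschitz* if some measurable positive semidefinite kernel with $K(x,x)\le1$ satisfies

$$|F(\mu)-F(\nu)|\le M\,\mathrm{MMD}_K(\mu,\nu),\qquad \mathrm{MMD}_K^2(\mu,\nu)=\iint K\,d(\mu-\nu)\,d(\mu-\nu).$$

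The algorithm does not need to know $K$.

On the line, a *gradient call* at $w\in\mathcal C$ returns $f(w)$ and a subgradient $g$ with $\|g\|\le L$. Where $f$ is differentiable, $g_i=n\,\partial_{w_i}f$. Our analysis needs the subgradient inequality at only one comparison point $z\in\mathcal C$:

$$\langle g,w-z\rangle\ge f(w)-f(z).\tag{1}$$

For displacement convex $F$, this holds for every $z$. When $z$ minimizes $f$, it is the *star displacement convexity* of [1].

### 3.3 Dimension two and higher

**Proposition 2** (consequence of [6]). *Let $d\ge2$, and let $F$ be Lipschitz and displacement convex. Then $F(\delta_{\bar\mu})\le F(\mu)$ for every $\mu$, where $\bar\mu$ is the mean of $\mu$.*

One particle therefore suffices for $d\ge2$. This fails on the line, where the energy distance to an arbitrary target measure is displacement convex. The next two sections take $d=1$. All proofs are in the appendices.

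## 4 Optimization of Lipschitz functions

**Theorem 3.** *Suppose that the gradient calls satisfy (1) for an unknown $z\in\mathcal C$. Consider either of the following cases:*

- *$\Omega$ has diameter at most $D$, $\epsilon\le LD$, and $\kappa=LD/\epsilon$.*
- *$\|z\|\le R$, $\epsilon\le LR/\log_2(2n)$, and $\kappa=LR\log_2(2n)/\epsilon$.*

*A deterministic algorithm finds $w\in\mathcal C$ with $f(w)\le f(z)+\epsilon$ within either of these budgets:*

*(a) $O(\kappa^{2/3})$ gradient calls and $O(n\kappa^{4/3})$ arithmetic operations;*

*(b) $O(\kappa)$ gradient calls and $O(n\kappa)$ arithmetic operations.*

*The constants are absolute. The guarantees persist if each query point is moved within $\mathcal C$ by at most $\epsilon/(2L)$.*

Arithmetic is exact and includes square roots. The last sentence of the theorem covers the model of [1], where gradients are taken at randomly perturbed points. A small random perturbation almost surely gives distinct particles at which $f$ is differentiable.

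Theorem 3 also improves the strongly convex bound of [1]. If $F$ is $\lambda$-displacement convex and $z$ minimizes $f$, then $\frac\lambda2\|z\|^2\le f(0)-f(z)\le L\|z\|$. We may thus take $R=2L/\lambda$. For small $\epsilon$, this gives $O\big((L^2\log(2n)/(\lambda\epsilon))^{2/3}\big)$ calls in place of $O(L^2/(\lambda\epsilon))$.

### 4.1 The method

A gradient at a suboptimal point separates that point from $z$ with a margin. We therefore consider a search in Euclidean space, in which each request $x$ receives an answer $v$ satisfying

$$\|v\|\le1,\qquad\langle v,x-z\rangle\ge\delta.\tag{2}$$

In this subsection, subscripts $j$ refer to coordinates in an orthonormal basis.

Fix initial scales $\sigma_j\ge\delta/4$. The procedure keeps a point $x$, scales $r_j$, and a set $I$ of stored cuts. Initially $x=0$, $r_j=\sigma_j$ and $I=\emptyset$. A cut $i$ consists of a point $x^{(i)}$ and a vector $a^{(i)}$. Put

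$$u_i=\langle a^{(i)},x^{(i)}-x\rangle,\qquad H=\operatorname{diag}(r_j^{-2})+\sum_{i\in I}a^{(i)}a^{(i)\top}.$$

**Round $t$.** Set $x^{(t)}=x$ and obtain its answer $v^{(t)}$. Starting at time $s=0$, move according to

$$\frac{dx}{ds}=-H^{-1}v^{(t)},\qquad\text{and write }\ y(s)=\langle v^{(t)},x^{(t)}-x(s)\rangle .$$

Apply the following rules, in this order in case of a tie.

1. When $u_i$ reaches $2$, delete $i$ from $I$.
2. When $|x_j|$ reaches $5r_j$, double $r_j$.
3. When $s\,y(s)$ reaches $1$, set $s_t=s$ and $a^{(t)}=s_tv^{(t)}$, add $t$ to $I$, and end the round.

The path is linear between these events, so it can be computed exactly.

**Lemma 4.** *Let $T$ be the number of completed rounds and $Q$ the number of doublings. As long as all answers satisfy (2),*

$$T+Q\le1+20Z+10Y,\qquad Z=\sum_j\frac{|z_j|}{\sigma_j},\qquad Y=\sum_j\log\frac{4\sigma_j}\delta .$$

*For any nonzero answers and any $B\ge1$, running until $T+Q>B$ takes $O(nB^2)$ operations.*

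A coordinate with $\sigma_j=\delta/4$ contributes nothing to $Y$, so the dimension need not enter the bound. We apply the lemma in a Haar basis and give larger scales only to the $m$ coarsest coordinates. For monotone $z$ in an interval of length $D$, this yields $Y=O(m)$ and $Z=O(D/(\delta\sqrt m))$. The two terms balance at $m=(D/\delta)^{2/3}$.

### 4.2 Lower bounds

The next theorem shows that Theorem 3(a) is sharp, including the logarithm in its second case.

**Theorem 5.** *Suppose that a randomized algorithm makes at most $T$ gradient calls. Suppose that it finds an $\epsilon$-minimizer of $f$ with probability at least $1/2$, for every $L$-Lipschitz displacement convex $F$ and every choice of subgradients. Then the following hold with an absolute constant $c>0$.*

*(a) If $\Omega=[0,D]$ and $n\ge(LD/\epsilon)^{2/3}$, then $T+1\ge c(LD/\epsilon)^{2/3}$. This holds even if $F$ is promised to be $\sqrt2LD$-MMD Lipschitz.*

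*(b) If $\Omega=\mathbb R$, $n\ge16$ and $16\sqrt{\log_2n}\le LR/\epsilon\le n^{3/4}$, then $T+1\ge c(LR\log n/\epsilon)^{2/3}$. This holds even if a minimizer with $\|z\|\le R$ is promised.*

## 5 Approximation error

### 5.1 Combining the Lipschitz conditions

Divide a measure into $n$ consecutive pieces of mass $1/n$, and draw one particle from each. Replacing a narrow piece by its particle is cheap in $W_2$. Only a few pieces can be wide, and replacing those is cheap in MMD. This argument does not use convexity.

**Theorem 6.** *Let $F$ be $L$-Lipschitz and $M$-MMD Lipschitz. Given $\nu$, let $w_i=q_\nu(U_i)$, where the $U_i$ are independent and uniform on $(\frac{i-1}n,\frac in)$.*

*(a) If $\Omega$ has diameter at most $D$, then*
$$\mathbb E|F(\mu_w)-F(\nu)|\le2\sqrt{LMD}\;n^{-3/4}.$$

*(b) If $\int x^2d\nu\le R^2$, then*
$$\mathbb E|F(\mu_w)-F(\nu)|\le4(LR)^{1/3}(M/n)^{2/3}+2M/n.$$

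Displacement convexity does not improve either rate.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For every $n\ge16$ and each of the two settings, there is a displacement convex instance with $L,M\le1$ on which every configuration of at most $n$ particles satisfies*

$$F(\mu_w)-F^*\ge\begin{cases}c\,n^{-3/4}&\text{in setting (I) with }D=1,\\ c\,n^{-2/3}&\text{in setting (II) with }R=1.\end{cases}$$

Consider any method that fixes its number of equally weighted particles from $\epsilon,L,M,D$ and evaluates full gradients. By Theorems 5 and 7, it needs $\Omega(\epsilon^{-2})$ partial derivatives in setting (I).

### 5.2 Applications for neural networks

The networks studied in [1] have zero-one activations and inputs uniform on the unit circle. Parametrize the neurons by angles in $[0,\pi]$, and let $\nu$ be the target distribution of angles. Neurons at $\theta$ and $\theta'$ are both active with probability $(\pi-|\theta-\theta'|)/(2\pi)$. Writing $C_\mu$ for the distribution function of $\mu$, the squared loss is therefore

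$$\frac1\pi\int_0^\pi(C_\mu-C_\nu)^2=\frac1\pi\int_0^1\Big[\int|q_\mu(u)-y|\,d\nu(y)-(2u-1)q_\mu(u)\Big]du+\text{const}.$$

The right side is convex and $(2/\pi)$-Lipschitz in $q_\mu$. Particles at the midpoint quantiles of $\nu$ give $|C_\mu-C_\nu|\le1/(2n)$. Theorem 3 thus yields loss $O(T^{-3/2}+n^{-2})$ after $T$ gradient calls. The corresponding bound in [1] is $O(nT^{-1/2}+n^{-1})$.

## 6 Discussions

We have determined how many particles and gradients Lipschitz displacement convex optimization requires on the line. Two questions remain open.

The first concerns arithmetic. In setting (I), the method with the fewest gradient calls uses $O(\epsilon^{-8/3})$ operations, and its variant uses $O(\epsilon^{-7/3})$. Both improve on $O(\epsilon^{-4})$, but we do not know whether $O(\epsilon^{-2})$ is possible.

The second concerns star displacement convex functions for $d\ge2$. Proposition 2 does not apply to them, and their particles have no ordering. We do not improve the rate of [1] for this class.

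## Appendix A: Proof of Lemma 4

Fix any moment of the run. For a completed round $i$, set

$$\zeta_i=\langle a^{(i)},x^{(i)}-z\rangle\ge s_i\delta>0 .$$

A cut enters $I$ with $u_i=1$ and satisfies $u_i\le2$ while stored. For a deleted cut, we freeze $u_i=2$. Let $S$ be the set of currently stored cuts with $s_i<2/\delta$, and let $N=|S|$.

**Step 1: an energy inequality.** Consider the integral $E=\int\langle H\,dx,x-z\rangle$ along the path so far.

In round $t$, the integrand is $\big(y(s)-\langle v^{(t)},x^{(t)}-z\rangle\big)ds$. Within a round, $H$ only decreases in the semidefinite order. Hence $y'=v^{(t)\top}H^{-1}v^{(t)}$ is nondecreasing, and $y$ is convex with $y(0)=0$. It follows that $\int_0^sy\le s\,y(s)/2\le1/2$. A completed round thus contributes at most $1/2-\zeta_t$, and an unfinished round at most $1/2$:

$$E\le\frac12+\sum_{i\le T}\Big(\frac12-\zeta_i\Big).\tag{3}$$

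Now split $E$ according to the terms of $H$. We have $\langle a^{(i)},dx\rangle=-du_i$ and $\langle a^{(i)},x-z\rangle=\zeta_i-u_i$. So cut $i$ contributes

$$\int_1^{u_i}(u-\zeta_i)\,du=\tfrac12(u_i^2-1)-\zeta_i(u_i-1).$$

The diagonal contributes $\sum_j\int r_j^{-2}(x_j-z_j)\,dx_j$. Suppose that $r_j$ has doubled $k_j$ times. Each doubling lowers $\frac12(x_j/r_j)^2$ from $25/2$ to $25/8$, so

$$\int r_j^{-2}x_j\,dx_j=\tfrac12(x_j/r_j)^2+\tfrac{75}8k_j\ge\tfrac{75}8k_j .$$

While $r_j$ is constant, the net change of $x_j$ is at most $10r_j$ in absolute value. Hence

$$\Big|\int r_j^{-2}dx_j\Big|\le\sum_{k\ge0}\frac{10}{2^k\sigma_j}=\frac{20}{\sigma_j}.$$

The diagonal therefore contributes at least $\frac{75}8Q-20Z$. Substituting into (3) gives

$$\tfrac{75}8Q+\sum_{i\le T}\Big[\tfrac12u_i^2-1+\zeta_i(2-u_i)\Big]\le20Z+\tfrac12 .$$

For a deleted cut, the bracket equals $1$. A stored cut outside $S$ has $\zeta_i\ge2$, so its bracket is at least $\frac12(2-u_i)^2+1\ge1$. For a cut in $S$, the bracket is at least $-1$. Consequently,

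$$T+\tfrac{75}8Q\le2N+20Z+\tfrac12.\tag{4}$$

**Step 2: bounding $N$.** Let $\Lambda$ be the current value of $\operatorname{diag}(r_j^{-2})$. For $t\in S$, put

$$G_t=\Lambda+\sum_{i\in S,\ i<t}a^{(i)}a^{(i)\top}.$$

Scales only grow and deleted cuts never return, so $H\succeq G_t$ throughout round $t$. Therefore

$$1=s_t\,y(s_t)\le s_t^2\,v^{(t)\top}G_t^{-1}v^{(t)}=a^{(t)\top}G_t^{-1}a^{(t)} .$$

By the matrix determinant lemma, adding the cuts of $S$ to $\Lambda$ in order at least doubles the determinant each time. Set $b_j=\sum_{i\in S}(a^{(i)}_j)^2$, so that $\sum_jb_j\le4N/\delta^2$. Hadamard's inequality and $r_j\ge\delta/4$ give

$$2^N\le\prod_j(1+r_j^2b_j)\le\prod_j\Big(\frac{4r_j}\delta\Big)^2\Big(1+\frac{\delta^2b_j}{16}\Big)\le4^Qe^{2Y}e^{N/4}.$$

Since $\log2-\frac14>0.44$, we obtain $N\le4Q+5Y$. Inserting this into (4) proves the first claim.

**Step 3: arithmetic.** If no other event occurs, $y$ grows linearly and the round ends. So there is always a next event. Each cut is deleted at most once, and hence $T+Q$ exceeds $B$ after $O(B)$ events.

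Given the velocity, the next event is found from $O(n+B)$ scalar linear equations and one quadratic equation. Forming and solving them costs $O(nB)$.

It remains to compute the velocity. If $B\ge n$, maintain $H^{-1}$ by rank-one updates, at cost $O(n^2)$ per event. If $B<n$, let $A$ have the stored vectors as its rows, and maintain the inverse of $\mathrm{Id}+A\Lambda^{-1}A^\top$. An event changes this matrix by rank one, or adds or removes one row and column. The update and the evaluation of $H^{-1}v$ by Woodbury's formula cost $O(nB)$. In both cases, the total is $O(nB^2)$. ∎

## Appendix B: Proof of Theorem 3

**Step 1: from gradients to margins.** Put $\delta=\epsilon/(4L)$. Given a request $x$, let $p$ be its projection onto $\mathcal C$. Isotonic regression followed by clipping computes $p$ in $O(n)$ operations [18]. Make a gradient call at any $w\in\mathcal C$ with $\|w-p\|\le\epsilon/(2L)$, and answer

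$$v=\frac12\Big(\frac gL+e\Big),\qquad e=\frac{x-p}{\|x-p\|},$$

where $e=0$ if $x=p$. Then $\|v\|\le1$, and the projection inequality gives $\langle e,p-z\rangle\ge0$. If $f(w)>f(z)+\epsilon$, then (1) implies

$$2\langle v,x-z\rangle\ge\frac\epsilon L-\|x-w\|+\|x-p\|\ge\frac\epsilon{2L}=2\delta .$$

Thus (2) holds unless $w$ already has the required accuracy.

Suppose that we know a number $B\ge1+20Z+10Y$. Run the procedure until $T+Q>B$ or an answer is zero, and return the queried point of least value. By Lemma 4, some answer violates (2), so the output is correct. This takes $O(B)$ calls. It remains to choose the basis and the scales.

**Step 2: Haar coefficients.** We use a discrete form of the classical wavelet estimate for functions of bounded variation [19]. Partition $\{1,\dots,n\}$ into $J$ intervals $P$, called roots. Suppose that we know a bound

$$V\ge\sum_P\sqrt{|P|/n}\;\max_{i\in P}|z_i| .$$

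Split each root recursively into halves whose sizes differ by at most one, until only singletons remain. Level $0$ of the basis consists of the normalized indicators of the roots. For $\ell\ge1$, consider each block $P'$ with $|P'|\ge2$ obtained after $\ell-1$ splits. It contributes to level $\ell$ a unit vector $h_{P'}$ that is supported on $P'$, is constant on each half, and has mean zero. These vectors form an orthonormal basis, and changing to or from it costs $O(n)$.

Level $\ell$ has at most $J2^\ell$ vectors. A block $P'\subseteq P$ at level $\ell\ge1$ satisfies $2\le|P'|\le\lceil|P|2^{1-\ell}\rceil$, so $|P'|\le4|P|2^{-\ell}$. Write $\operatorname{osc}$ for the maximum minus the minimum. Subtracting the midrange of $z$ on $P'$ and applying Cauchy–Schwarz gives

$$|\langle z,h_{P'}\rangle|\le\tfrac12\sqrt{|P'|/n}\;\operatorname{osc}_{P'}z\le2^{-\ell/2}\sqrt{|P|/n}\;\operatorname{osc}_{P'}z .$$

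Because $z$ is monotone, its oscillations on disjoint blocks of $P$ sum to at most $2\max_{i\in P}|z_i|$. Hence the coefficients of $z$ at level $\ell$ have $\ell_1$ norm at most $2V2^{-\ell/2}$. This bound also holds at level $0$.

**Step 3: scales.** Let $k\ge0$ be the least integer with $2^k\ge(V/(J\delta))^{2/3}$. Give level $\ell$ the scale $\frac\delta4\max\{1,2^{k-\ell}\}$. Then

$$Y\le\sum_{\ell<k}J2^\ell(k-\ell)\le2J2^k,\qquad Z\le\frac{8V}\delta\,2^{-k/2}\sum_{\ell\ge0}2^{-|\ell-k|/2}\le\frac{48V}\delta\,2^{-k/2}.$$

We may therefore take

$$B=O\big(J+J^{1/3}(V/\delta)^{2/3}\big).\tag{5}$$

**Step 4: roots.** In the bounded case, use one root and $V=D$.

In the case $\|z\|\le R$, put $\rho(i)=\min\{i,n+1-i\}$. Within each half of the index set, group the indices with $2^b\le\rho(i)<2^{b+1}$, for $b=0,1,\dots$. This gives $J\le2\log_2(2n)$ roots.

Let $\tilde z_1\ge\tilde z_2\ge\cdots$ be the decreasing rearrangement of the numbers $|z_i|$. Monotonicity of $z$ gives $|z_i|\le\tilde z_{\rho(i)}$. Therefore

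$$\sum_P\frac{|P|}n\max_{i\in P}z_i^2\le\frac2n\sum_b2^b\tilde z_{2^b}^2\le\frac4n\sum_i\tilde z_i^2\le4R^2 .$$

By Cauchy–Schwarz, we may take $V=2\sqrt J\,R$.

In both cases, $J=O(\sqrt\kappa)$ and the second term of (5) is $O(\kappa^{2/3})$. With the operation count of Lemma 4, this proves (a).

**Step 5: trading calls for arithmetic.** Put $m=\lceil\sqrt\kappa\rceil$. Given a request $x$, start from $x$ and take $m$ steps $x'\leftarrow x'-\delta v(x')$, where $v(x')$ is the answer from Step 1. If all these answers satisfy (2), each step lowers $\|x'-z\|^2$ by at least $\delta^2$. The final point then has $x'\ne x$ and

$$2\langle x-x',x-z\rangle\ge\|x-x'\|^2+m\delta^2\ge2\delta\sqrt m\,\|x-x'\| .$$

So the unit vector along $x-x'$ satisfies (2) with margin $\delta\sqrt m$. Use this vector as the answer, stopping if $x'=x$, and choose the scales for the larger margin. Now (5) gives

$$B=O(\sqrt\kappa+\kappa^{2/3}m^{-1/3})=O(\sqrt\kappa).$$

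There are $O(Bm)=O(\kappa)$ calls and $O(nBm+nB^2)=O(n\kappa)$ operations. This proves (b). ∎

## Appendix C: Proof of Theorem 5

**Hidden signs.** Put $\alpha=2\epsilon/L$. Let $\phi_1,\dots,\phi_N\in\mathbb R^n$ be orthonormal, and draw $\xi$ uniformly from $\{\pm1\}^N$. Define

$$F_\xi(\mu)=L\max_i|\langle q_\mu,\phi_i\rangle-\alpha\xi_i| .$$

This function is displacement convex and $L$-Lipschitz. Suppose that, for every $\xi$, it vanishes at some admissible configuration $z$. We claim that $T+1\ge N/4$.

At a query $w$, let $y_i=\langle w,\phi_i\rangle$. Order the indices by decreasing $|y_i|$, breaking ties by index. Reveal the signs $\xi_i$ in this order, stopping at the first one that differs from $\operatorname{sign}y_i$, where $\operatorname{sign}0=1$. The term at that index equals $|y_i|+\alpha$, and no later term is larger. The revealed signs therefore determine the value and the first maximizing index $i$. The oracle returns the subgradient $L\operatorname{sign}(y_i-\alpha\xi_i)\phi_i$.

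Given the history and the algorithm's randomness, the unrevealed signs are independent and uniform. Each newly revealed sign ends the scan with probability $1/2$. A query thus reveals at most two new signs in expectation.

Treat the output as one more query. If its value is at most $\epsilon=L\alpha/2$, then all signs agree and the scan reveals all of $\xi$. By Markov's inequality, the success probability is at most $2(T+1)/N$. This proves the claim.

**Monotone configurations with given coefficients.** Take disjoint intervals of indices $P$, called cells, whose sizes are multiples of four. Put $\eta_P=\sqrt{n/|P|}$. Let $h_P$ take the values $\eta_P,-\eta_P,-\eta_P,\eta_P$ on the four quarters of $P$, and zero elsewhere. These vectors are orthonormal.

A step function with one upward jump of height $4\eta_P|\beta|$ has inner product $-|\beta|$ with $h_P$ if the jump follows the first quarter of $P$. The inner product is $+|\beta|$ if the jump follows the third quarter. In either case, the step function is orthogonal to the vectors of all other cells. Summing such functions, we realize any coefficients $\langle z,h_P\rangle=\beta_P$ by a nondecreasing $z$ that starts at $0$ and rises by $4\eta_P|\beta_P|$ in each cell $P$.

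**Part (a).** We may assume $LD/\epsilon\ge12$. Let $N$ be the largest power of two not exceeding $(LD/(12\epsilon))^{2/3}$. Then $n\ge4N$. Take $N$ cells of size $4\lfloor n/(4N)\rfloor$, so that $\eta_P\le\sqrt{2N}$.

Let $U$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$, and put $\phi_i=\sum_PU_{iP}h_P$. The required coefficients are $\beta=\alpha U^\top\xi$, and $\sum_P|\beta_P|\le\alpha N$. The total rise of $z$ is thus at most $4\sqrt2\,\alpha N^{3/2}\le D$. Hence $z\in\mathcal C$, and the claim applies.

To check the MMD condition, note that $|\phi_i|\le\sqrt2$ pointwise. Therefore

$$|F_\xi(\mu)-F_\xi(\nu)|\le\sqrt2L\|q_\mu-q_\nu\|_{L^1}=\sqrt2L\|C_\mu-C_\nu\|_{L^1}\le\sqrt2LD\,\mathrm{MMD}_K(\mu,\nu),$$

where $K(x,x')=\min(x,x')/D$. The last step uses Cauchy–Schwarz and $\mathrm{MMD}_K^2=D^{-1}\int_0^D(C_\mu-C_\nu)^2$.

**Part (b).** Put

$$J=\Big\lfloor\tfrac14\log_2n\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac{LR}{16\epsilon\sqrt J}\Big)^{2/3}\Big\rfloor .$$

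The hypotheses give $J\ge1$, $4^J\le\sqrt n$ and $1\le m\le\sqrt n/4$. Hence $m$ cells of each of the sizes $4^J,4^{J-1},\dots,4$ fit in the index set. Place them consecutively in this order, ending at index $n$. Use their $N=Jm$ vectors $h_P$ as the $\phi_i$.

The configuration $z$ with coefficients $\alpha\xi$ is zero before the first cell. On the cells of size $4^b$,

$$0\le z\le4\alpha m\sum_{b'\ge b}\sqrt n\,2^{-b'}\le8\alpha m\sqrt n\,2^{-b}.$$

Thus $\|z\|^2\le64Jm^3\alpha^2\le R^2$. The claim gives $T+1\ge Jm/4\ge c(LR\log n/\epsilon)^{2/3}$. ∎

## Appendix D: Proofs for the approximation error

### Proof of Theorem 6

Let $\nu_i$ be the law of $w_i$, so that $\nu=\frac1n\sum_i\nu_i$. Let $o_i$ be the oscillation of $q_\nu$ on $(\frac{i-1}n,\frac in)$. For a deterministic index set $S$, put

$$\nu'=\frac1n\sum_{i\in S}\delta_{w_i}+\frac1n\sum_{i\notin S}\nu_i .$$

The signed measures $\delta_{w_i}-\nu_i$ are independent and centered. Since $K(x,x)\le1$, this gives $\mathbb E\,\mathrm{MMD}_K^2(\nu,\nu')\le|S|/n^2$. Transporting each remaining $\nu_i$ to $w_i$ gives $W_2^2(\nu',\mu_w)\le\frac1n\sum_{i\notin S}o_i^2$. Hence

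$$\mathbb E|F(\mu_w)-F(\nu)|\le\frac{M\sqrt{|S|}}n+L\Big(\frac1n\sum_{i\notin S}o_i^2\Big)^{1/2}.\tag{6}$$

For (a), we have $\sum_io_i\le D$. Take $S=\{i:o_i>\tau\}$. Then $|S|\le D/\tau$ and $\sum_{i\notin S}o_i^2\le\tau D$. The choice $\tau=M/(L\sqrt n)$ proves the bound.

For (b), fix an integer $k\ge1$, and put the first $k$ and last $k$ indices in $S$. On the remaining pieces, if any, monotonicity and the moment bound give $|q_\nu|\le R\sqrt{n/k}$. Their oscillations therefore sum to at most $D_k=2R\sqrt{n/k}$. Add to $S$ those with $o_i>D_k/k$. Then $|S|\le3k$ and $\sum_{i\notin S}o_i^2\le D_k^2/k$. So (6) is at most

$$\frac{M\sqrt{3k}}n+\frac{2LR}k .$$

Taking $k=\lceil(LRn/M)^{2/3}\rceil$ finishes the proof. ∎

### Proof of Theorem 7

Let $k$ be an integer with $\max\{4,n^{1/3}\}\le k\le n$. Put $\theta=1/k$ and $\omega=1/(4n)$. For measures on $[0,1]$, define

$$G(\mu)=\theta\int x\,d\mu-\int_{\mathbb R}\min\{\mu([y,y+\theta]),\,\omega\}\,dy .$$

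The second integral rewards covering the interval with mass $\omega$ per window, and we call it the coverage. The first term charges for the mass spent on doing so.

**Convexity.** Let $q=q_\mu$, and put $s(u)=q(u+\omega)-q(u)$ for $0<u<1-\omega$. Since $q$ is monotone, the set of $u$ for which both $q(u)$ and $q(u+\omega)$ lie in $[y,y+\theta]$ has length $(\mu([y,y+\theta])-\omega)_+$. Integrating over $y$, and using $\int\mu([y,y+\theta])\,dy=\theta$, gives

$$G(\mu)=\theta\int_0^1q-\theta+\int_0^{1-\omega}(\theta-s(u))_+\,du .$$

This is convex in $q$.

**Lipschitz continuity in $W_2$.** Write $(\theta-s)_+=\theta-s+(s-\theta)_+$. The linear term telescopes:

$$\int_0^{1-\omega}s=\int_{1-\omega}^1q-\int_0^\omega q\le\omega .$$

It is $\sqrt{2\omega}$-Lipschitz in $q$. The same identity shows that $\{s>\theta\}$ has length at most $\omega k$. For two quantile functions $q$ and $\tilde q$, Cauchy–Schwarz on the union of the two such sets gives

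$$\int|(s-\theta)_+-(\tilde s-\theta)_+|\le2\sqrt{2\omega k}\,\|q-\tilde q\|_{L^2}.$$

The Lipschitz constant of $G$ is therefore at most $\theta+\sqrt{2\omega}+2\sqrt{2\omega k}\le3\sqrt{k/n}$.

**Lipschitz continuity in MMD.** Take $K(x,x')=\frac12\big[(1-|x-x'|/\theta)_++xx'\big]$, which has $K(x,x)\le1$. For $\Delta=\mu-\nu$,

$$2\,\mathrm{MMD}_K^2(\mu,\nu)=\frac1\theta\int\Delta([y,y+\theta])^2dy+\Big(\int x\,d\Delta\Big)^2 .$$

Only $y\in[-\theta,1]$ contributes. Cauchy–Schwarz gives

$$|G(\mu)-G(\nu)|\le\theta\Big|\int x\,d\Delta\Big|+\int|\Delta([y,y+\theta])|\,dy\le\sqrt{2\theta(1+2\theta)}\;\mathrm{MMD}_K(\mu,\nu).$$

The constant is at most $\sqrt{3/k}$.

**The gap.** Place mass $\omega$ at each of $\theta,2\theta,\dots,1$, and the remaining mass, which is at least $\omega$, at $0$. The coverage is $\omega(1+\theta)$, and the first term of $G$ is $\omega(1+\theta)/2$. Hence $\min G\le-\omega(1+\theta)/2$.

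Now take a configuration of at most $n$ particles. Each particle has mass at least $4\omega$. A particle in $[1/4,1]$ adds at least $\theta\omega$ to the first term and at most $\theta\omega$ to the coverage. The particles in $[0,1/4)$ together give coverage at most $\omega(1/4+\theta)$. Therefore $G(\mu_w)\ge-\omega(1/4+\theta)$, and

$$G(\mu_w)-\min G\ge\omega\Big(\frac14-\frac\theta2\Big)\ge\frac1{32n}.$$

**Scaling.** For setting (I), take $k=\lceil\sqrt n\rceil$ and $F=c_0n^{1/4}G$. For a small absolute constant $c_0$, both Lipschitz constants are at most $1$. The gap is at least $c_0n^{-3/4}/32$.

For setting (II), take $k=\lceil n^{2/3}\rceil$. At a minimizer of $G$, the value is negative and the coverage is at most $\omega(1+\theta)$. The minimizer thus satisfies

$$\int x^2d\mu\le\int x\,d\mu\le\omega(k+1)\le k/n .$$

Dilate the domain by $\sqrt{n/k}$, and multiply $G$ by $c_0n^{1/3}$. The resulting instance has $R\le1$, $L\le3c_0n^{1/3}k/n$ and $M\le c_0n^{1/3}\sqrt{3/k}$. For small $c_0$, both $L$ and $M$ are at most $1$. The gap is at least $c_0n^{-2/3}/32$. ∎

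## Appendix E: Proofs of Proposition 2 and Theorem 1

### Proof of Proposition 2

We reproduce the collision argument of [6]. Since $d\ge2$, there is a dense set of pairs $w,w'\in\Omega^n$ for which $w_i-w_j$ and $w_i'-w_j'$ are linearly independent whenever $i\ne j$. No two particles collide along the segment joining such a pair.

Between the endpoints of a sufficiently short subsegment, each particle's own new position is its strictly nearest target. The subsegment is therefore the unique $W_2$ geodesic between them. So $f$ is locally convex on the segment, and hence convex on it. By continuity, $f$ is convex on $\Omega^n$.

Averaging $w$ over all permutations now gives the claim for empirical measures. These are dense for $W_2$, and both $F$ and the mean are continuous. ∎

### Proof of Theorem 1

For $d\ge2$, Proposition 2 reduces the problem to the convex $L$-Lipschitz function $x\mapsto F(\delta_x)$. It has a minimizer of norm at most $D$ or $R$. The projected subgradient method needs $O(\epsilon^{-2})$ steps, each with $d$ partial derivatives.

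For $d=1$, apply Theorem 6 to $\nu=\mu^*$, with $n$ large enough to make its bound at most $\epsilon/4$. It suffices to take $n=O(\epsilon^{-4/3})$ in setting (I) and $n=O(\epsilon^{-3/2})$ in setting (II).

By Markov's inequality, the sampled configuration has value at most $F^*+\epsilon/2$ with probability at least $1/2$. In setting (II), we also have $\mathbb E\|w\|^2\le R^2$, so $\|w\|\le2R$ with probability at least $3/4$. Hence some $z\in\mathcal C$ satisfies $f(z)\le F^*+\epsilon/2$, and also $\|z\|\le2R$ in setting (II).

Displacement convexity gives (1) for this $z$. For small $\epsilon$, Theorem 3 applies with accuracy $\epsilon/2$. Part (a) gives the gradient calls and partial derivatives in Table 1, and part (b) gives the arithmetic.

Theorem 7 proves that the numbers of particles are optimal. Theorem 5(a) proves the claim for gradient calls in both settings, because its instances satisfy (II) with $R=D$. ∎
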